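\documentclass[letterpaper, 10 pt, journal, twoside]{IEEEtran}
\usepackage{times}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{enumerate}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Direct Proof of Threshold Optimality in the Quickest Detection of Intermittent Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we revisit the quickest detection of a hidden signal that moves back and forth between a normal and an anomalous state. James, Ford and Molloy showed by dynamic programming that it is optimal to stop when the posterior probability of the anomalous state first reaches a threshold. We give a short, self-contained proof of their theorem that needs no value function, no Bellman equation and no result from optimal stopping theory. The threshold comes from a family of affine inequalities. A single induction then shows that the cost incurred by the threshold rule in its first $n$ steps is at most the total cost of any rule.
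\end{abstract}

\begin{IEEEkeywords}
Bayesian Quickest Change Detection, Intermittent Signals, Optimal Stopping, Hidden Markov Models
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{nomalies} such as a recurring fault, or a distant aircraft that drifts in and out of view, may come and go several times before they are noticed. A detector must then balance the time for which the anomaly goes unreported against the risk of a false alarm. James, Ford and Molloy \cite{James2019} formalised this balance as the quickest intermittent signal detection (ISD) problem. Their main result \cite[Thm.~1]{James2019} is that a threshold test on the posterior probability is optimal, which extends Shiryaev's result for a permanent change \cite{Shiryaev1963}. Our aim is to prove this theorem from first principles.

Existing arguments pass through general theory. The proof in \cite{James2019} combines the Bellman equation, concavity of the value function and a convexity theorem for stopping sets \cite[Thm.~12.2.1]{Krishnamurthy2016}; later work on hidden Markov models takes the same route \cite{Ford2020}; the classical treatment of a permanent change uses the theory of Markovian optimal stopping \cite{Shiryaev1978}; and the elementary methods for threshold problems in \cite{Christensen2017} obtain optimality from that theory or from an excessive majorant.

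We borrow two old ideas. The first is that the cost of a fixed rule is affine in the prior, so that the priors at which immediate stopping is best form a convex set. This goes back to Wald and Wolfowitz \cite{Wald1948,Wald1950} and to Arrow, Blackwell and Girshick \cite{Arrow1949}. The second is to bound a nonnegative total cost through its partial sums, as in Strauch's negative dynamic programming \cite{Strauch1966}, \cite[Ch.~4]{Bertsekas2012}. There the bound is obtained by iterating the Bellman equation. Here we compare the partial sums directly with every competing rule under every prior, and the equation is never needed.

This paper makes two contributions:
\begin{enumerate}[i)]
\item Proving the threshold theorem of \cite{James2019} by one induction, for arbitrary transition probabilities, measurement densities and initial distribution;
\item Establishing within that proof the points left implicit in \cite{James2019}: the minimum cost is attained, the stopping set is closed, and the threshold rule stops almost surely.
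\end{enumerate}

Section \ref{sec:prob} sets out the model and Section \ref{sec:opt} contains the whole proof. Section \ref{sec:bounds} reads off bounds on the threshold, and Section \ref{sec:comp} compares the proof with earlier ones.

\section{Problem Formulation}\label{sec:prob}
We use the model of \cite{James2019}. The signal $X_k\in\{e_1,e_2\}$, $k\ge0$, is a Markov chain on the unit vectors of $\mathbb{R}^2$, where $e_1$ is the normal state and $e_2$ the anomalous state. Its component $X_k^i$ is thus the indicator of $\{X_k=e_i\}$. The chain moves from $e_1$ to $e_2$ with probability $\rho\in[0,1]$ and stays in $e_2$ with probability $a\in[0,1]$. Given the chain, the measurements $y_k\in\mathbb{R}^M$, $k\ge1$, are independent, and $y_k$ has density $f^i$ when $X_k=e_i$. We write $y_{[1,k]}\triangleq(y_1,\dots,y_k)$, and we use $\mathbb{P}_p$ and $\mathbb{E}_p$ when the prior probability of $X_0=e_2$ is $p\in[0,1]$.

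Let $p_k\triangleq\mathbb{P}_p(X_k=e_2\mid y_{[1,k]})$, which is denoted $\hat X_k^2$ in \cite{James2019}. One transition of the chain followed by Bayes' rule gives the usual filter \cite{Elliott1995}
\begin{equation}\label{eqn:filter}
p_0=p,\qquad p_k=\Phi(p_{k-1},y_k),
\end{equation}
where, with $q=\rho(1-p)+ap$ and $0/0\triangleq0$,
\[
\Phi(p,y)\triangleq\frac{qf^2(y)}{(1-q)f^1(y)+qf^2(y)}.
\]
We use \eqref{eqn:filter} to define $p_k$ on every measurement sequence.

A \emph{rule} is a function $\tau(y_1,y_2,\dots)\in\{0,1,\dots,\infty\}$ such that, for each finite $k$, the event $\{\tau=k\}$ is measurable with respect to $y_{[1,k]}$. Any rule can be used under any prior. Nothing is observed at time $0$, so either $\tau\equiv0$ or $\tau\ge1$ everywhere. For a delay penalty $c>0$, the ISD cost is
\begin{equation}\label{eqn:cost}
J(\tau,p)\triangleq\mathbb{E}_p\Bigg[c\sum_{k=0}^{\tau-1}p_k+(1-p_\tau)\mathbf{1}_{\{\tau<\infty\}}\Bigg].
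\end{equation}
In particular, stopping at once costs $1-p$.

We call $\tau$ \emph{admissible} for $p$ if $\mathbb{P}_p(\tau<\infty)=1$. The ISD problem is to minimise \eqref{eqn:cost} over admissible rules. Remark \ref{rem:conv} treats the version without this restriction.

\section{Intermittent Signal Detection: Optimality of a Threshold}\label{sec:opt}
In this section we first write the cost as a series and condition it on $X_0$ and on $y_1$. We then prove the theorem.

\subsection{Series Representation of the ISD Cost}
For $0\le n\le\infty$, define the cost incurred before time $n$ as
\begin{equation}\label{eqn:series}
J_n(\tau,p)\triangleq\sum_{0\le k<n}\mathbb{E}_p\Big[cX_k^2\mathbf{1}_{\{\tau>k\}}+X_k^1\mathbf{1}_{\{\tau=k\}}\Big].
\end{equation}
Conditioning the $k$th term on $y_{[1,k]}$ replaces $X_k^2$ by $p_k$ and $X_k^1$ by $1-p_k$. All terms are nonnegative, so
\[
J=J_\infty=\lim_{n\to\infty}J_n .
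\]
For a rule $\tau\ge1$, what remains of it after observing $y_1=y$ is again a rule, namely
\[
\tau^y(z_1,z_2,\dots)\triangleq\tau(y,z_1,z_2,\dots)-1 .
\]

\begin{lemma}\label{lem:cond}
Let $0\le n\le\infty$. With the convention $0\cdot\infty=0$, every rule $\tau$ satisfies
\begin{equation}\label{eqn:affine}
J_n(\tau,p)=(1-p)J_n(\tau,0)+pJ_n(\tau,1),
\end{equation}
and every rule $\tau\ge1$ satisfies
\begin{equation}\label{eqn:step}
J_{n+1}(\tau,p)=cp+\mathbb{E}_p\big[J_n(\tau^{y_1},p_1)\big].
\end{equation}
\end{lemma}

\begin{proof}
The random variables in \eqref{eqn:series} do not involve $p$, and $\mathbb{P}_p=(1-p)\mathbb{P}_0+p\mathbb{P}_1$. This gives \eqref{eqn:affine}. Together with Tonelli's theorem, it also shows that the integrand in \eqref{eqn:step} is measurable.

If $\tau\ge1$, the term $k=0$ of $J_{n+1}(\tau,p)$ is $cp$. Given $X_1$, the shifted process $(X_1,X_2,\dots;y_2,y_3,\dots)$ is independent of $y_1$ and is a copy of the model started at $X_1$. Given $y_1$ alone, it therefore has law $\mathbb{P}_{p_1}$. Since $\tau-1=\tau^{y_1}(y_2,y_3,\dots)$, conditioning the remaining terms on $y_1$ gives \eqref{eqn:step}.
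\end{proof}

\subsection{Optimal ISD Rule}
We can now prove the main theorem of \cite{James2019}.

\begin{theorem}\label{thm:main}
There is a threshold $h_s\in[0,1]$ such that, for every prior $p$, the rule
\begin{equation}\label{eqn:stop}
\tau_p^*\triangleq\inf\{k\ge0: p_k\ge h_s\}
\end{equation}
is admissible and minimises $J(\cdot,p)$ over all admissible rules.
\end{theorem}

\begin{proof}
If $\rho=0$, a signal that starts in $e_1$ stays there. Every admissible rule then costs at least $1-p$, and $h_s=0$ works. So let $\rho>0$.

\emph{The threshold.} Consider the set
\[
\mathcal{S}\triangleq\{p\in[0,1]: J(\tau,p)\ge1-p\text{ for every rule }\tau\}.
\]
If $J(\tau,0)$ and $J(\tau,1)$ are finite, the inequality for $\tau$ is affine in $p$ by \eqref{eqn:affine}. It holds at $p=1$, so its solutions form a closed interval ending at $1$. For any other $\tau$ the inequality holds at all $p>0$ and can be ignored, because $p=0$ is already excluded by the rule $\tau\equiv1$, which costs $1-\rho$ there. Intersecting the intervals gives $\mathcal{S}=[h_s,1]$ for some $h_s$.

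\emph{The induction.} We claim that, for each finite $n$,
\begin{equation}\label{eqn:claim}
J_n(\tau_p^*,p)\le J(\tau,p)\quad\text{for all $p$ and all rules $\tau$.}
\end{equation}
For $n=0$ the left side is zero. Assume \eqref{eqn:claim} for $n$.

If $p\ge h_s$, then $\tau_p^*\equiv0$ and $p\in\mathcal{S}$, so
\[
J_{n+1}(\tau_p^*,p)=1-p\le J(\tau,p).
\]

If $p<h_s$, then $p\notin\mathcal{S}$, so some rule is strictly cheaper than stopping at once. It therefore suffices to consider $\tau\ge1$. We also have $\tau_p^*\ge1$, and $(\tau_p^*)^{y_1}=\tau_{p_1}^*$ by \eqref{eqn:filter}. Using \eqref{eqn:step}, then \eqref{eqn:claim} for each value of $y_1$, and then \eqref{eqn:step} with $n=\infty$, we obtain
\[
\begin{split}
J_{n+1}(\tau_p^*,p)&=cp+\mathbb{E}_p\big[J_n(\tau_{p_1}^*,p_1)\big]\\
&\le cp+\mathbb{E}_p\big[J(\tau^{y_1},p_1)\big]=J(\tau,p).
\end{split}
\]
This proves \eqref{eqn:claim}. Letting $n\to\infty$ gives $J(\tau_p^*,p)\le J(\tau,p)$ for every rule $\tau$.

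\emph{Admissibility.} Since $\rho>0$, the signal visits $e_2$ infinitely often almost surely. By \eqref{eqn:series}, an inadmissible rule thus has infinite cost, whereas $J(\tau_p^*,p)\le1-p$.
\end{proof}

\begin{remark}\label{rem:conv}
A threshold rule is also optimal if rules that never stop are allowed to compete, and then one may take any $c\ge0$. For $\rho>0$ this is what the first two steps prove. For $\rho=0$ they show that $\mathcal{S}$ is either $[h_s,1]$ or $(0,1]$, and that stopping on first entry to $\mathcal{S}$ is optimal. In the case $\mathcal{S}=(0,1]$, that rule is \eqref{eqn:stop} with $h_s=0$ if $p>0$, and with $h_s=1$ if $p=0$, since then $p_k\equiv0$.
\end{remark}

\section{Bounds on the Threshold}\label{sec:bounds}
In this section we note what the proof says about the value of $h_s$ when $\rho>0$. Every rule $\tau\ge1$ has $J(\tau,1)\ge c>0$. Solving the affine inequalities that define $\mathcal{S}$ therefore gives
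\begin{equation}\label{eqn:index}
\frac{h_s}{1-h_s}=\sup_{\tau}\frac{1-J(\tau,0)}{J(\tau,1)},
\end{equation}
where $\tau$ ranges over the rules $\tau\ge1$ for which both costs are finite. This ratio has the form of a Gittins index \cite{Gittins1979}. It never exceeds $1/c$, and it equals $\rho/(c+1-a)$ for $\tau\equiv1$. Hence
\[
\frac{\rho}{c+\rho+1-a}\le h_s\le\frac{1}{1+c}.
\]

\section{Comparison With Earlier Proofs}\label{sec:comp}
In this section we identify the work that has been removed. The proof in \cite{James2019} rests on four facts about the value function $V(p)=\inf_\tau J(\tau,p)$, each of which is cited or taken as known:
\begin{enumerate}[a)]
\item $V(p)=\min\{1-p,\;cp+\mathbb{E}_p[V(p_1)]\}$;
\item $V$ is concave;
\item the set where $V(p)=1-p$ is a closed interval;
\item stopping on first entry to this set attains $V$.
\end{enumerate}

The shortest earlier route that we know obtains b) and c) from affinity in the prior, in the manner of \cite{Wald1948,Wald1950,Arrow1949}. Our choice of threshold is that argument. The route still requires a) and d), or a general stopping theorem that contains them, for an undiscounted problem with an infinite horizon. The harder half of a) is the inequality
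\[
V(p)\le cp+\mathbb{E}_p[V(p_1)].
\]
It is usually proved by joining nearly optimal continuations measurably in $y_1$, by taking a limit of finite horizon problems, or by constructing a Snell envelope. Fact d) then needs its own verification argument.

The induction \eqref{eqn:claim} replaces both a) and d), and it never uses this inequality. Below the threshold, the definition of $\mathcal{S}$ lets us assume that the competitor takes a measurement, and the competitor then supplies its own continuation $\tau^{y_1}$. No continuations have to be selected or joined, and no finite horizon problem has to be solved. We are not aware of an earlier proof of the theorem arranged in this way.

\section{Conclusion}
We gave a direct proof that a posterior threshold rule solves the two-state quickest ISD problem of \cite{James2019}. Conditioning on the initial state produced the threshold, and conditioning on the first measurement produced the induction that proves it optimal. Setting $a=1$ gives the same short proof for Shiryaev's rule.

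\end{document}
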